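# The least feasible burst allowance of a Markov decision process is hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study infinite-horizon Markov Decision Processes (MDPs) with several almost-sure $(\sigma,\rho)$-burstiness constraints. For integer data, feasibility can be decided over an augmented state space of exponential size. We ask whether this cost can be avoided by tolerating larger bursts while the rates stay fixed. For three constraints and $b$-bit data, we prove that it is PSPACE-hard to distinguish models that are feasible with allowance $\sigma$ from models that are infeasible with allowance $2^{b^{1-\eta}}\sigma$, for every fixed $0<\eta<1$. The factor is nearly the largest possible unless NP = PSPACE, since the problem is in coNP for a factor $2^{O(b)}$. When the number $m$ of constraints is part of the input, and even for costs in $\{0,1,2\}$ and $\rho=\sigma=1$, the problem is PSPACE-hard for the factor $2^{m^{1-\eta}}$ and EXPTIME-hard for the factor $m^{1/2-\eta}$, $\eta<1/2$. The main proof encodes an interactive proof system in the curvature of a convex function of two variables.

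*Keywords:* Constrained Markov decision processes; Burstiness constraints; Energy games; Hardness of approximation

## 1. Introduction

A $(\sigma,\rho)$-burstiness constraint (Cruz, 1991) limits the cost that a process may accumulate in any window of time:

$$\sum_{t=t_1}^{t_2}(d_t-\rho)\le\sigma\qquad\text{for all }0\le t_1\le t_2. \tag{1}$$

We call $\rho$ the *rate* and $\sigma$ the *allowance*. This paper concerns the least allowance with which an MDP can satisfy several such constraints.

Golan & Shimkin (2023) introduced MDPs with $m$ constraints of this form, each required to hold with probability one. They append one backlog variable per constraint to the state and, for grid-valued data, decide feasibility by a finite iteration (their Theorem 22). With integer data and a common allowance, the iteration runs over $|S|(\sigma+1)^m$ states. This is exponential both in $m$ and in the number of digits of $\sigma$, and they suggest that large problems may call for sub-optimal procedures. A natural concession is to keep the rates and accept bursts that are $K$ times larger than specified. We show that the problem remains intractable for almost exponential $K$.

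Feasibility depends only on which transitions have positive probability. It is therefore an *energy game with weak upper bounds*, a model introduced by Bouyer, Fahrenberg, Larsen, Markey, & Srba (2008), in which $\sigma$ is a battery capacity. In several dimensions, the exact problem is EXPTIME-complete (Fahrenberg, Juhl, Larsen, & Srba, 2011), and the set of sufficient capacities is computable (Juhl, Larsen, & Raskin, 2013). Whether *some* capacity suffices is an easier question. It is coNP-complete (Velner et al., 2015), and Jurdziński, Lazić, & Schmitz (2015) bound the capacity that is then needed. These results describe the two ends, $K=1$ and $K=\infty$. To our knowledge, no hardness beyond coNP was known between them, even for $K=2$.

Our proof draws on several known ideas. Steering a vector of costs by supporting hyperplanes goes back to Blackwell (1956), and was developed for games on graphs by Chatterjee & Velner (2013). Bárány (1979) showed that balancing vectors in many distinct directions requires a large region. Repeated folding is a standard way to obtain exponentially many oscillations from a small program (e.g., Telgarsky, 2016). The source of hardness is the theorem IP = PSPACE (Shamir, 1992), whose use for inapproximability follows Condon, Feigenbaum, Lund, & Shor (1997). The new step is a planar encoding of an interactive proof, under which convexity averages over the verifier's coins along one axis and maximizes over the prover's messages along the other.

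Our contributions, all for the infinite horizon and with the rates held fixed, are as follows.

1. For three constraints with $b$-bit integer data, the least common allowance is PSPACE-hard to approximate within $2^{b^{1-\eta}}$, even when it is known to be finite (Theorem 7). Known bounds place the problem in coNP for a factor $2^{O(b)}$ (Proposition 8).
2. For a variable number $m$ of constraints, with costs in $\{0,1,2\}$ and unit rates and allowance, the problem is PSPACE-hard for the factor $2^{m^{1-\eta}}$ and EXPTIME-hard for the factor $m^{1/2-\eta}$ (Theorem 10).
3. The three-constraint bound extends to reward maximization with enlarged allowances, even when a feasible policy is given (Corollary 11).

Section 2 states the problem. Section 3 relates allowances to convex functions. Sections 4 and 5 treat three constraints and many constraints, and Section 6 treats rewards. Section 7 gives an example, and Section 8 concludes.

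## 2. Model and problem formulation

### 2.1. The constrained MDP

A model $\mathcal M$ has a finite state space $S$, finite action sets, transition probabilities and an initial state. Constraint $i\in\{1,\dots,m\}$ has a cost function $d_i(s,a)$ and a rate $\rho_i$. Only the *excess* $e_i(s,a)=d_i(s,a)-\rho_i$ matters.

Policies may be randomized and history dependent. A finite history is *possible* under a policy if it has positive probability.

**Definition 1.** For a scalar $\sigma\ge0$, a policy is *$\sigma$-feasible* if $\sum_{t=t_1}^{t_2}e_i(s_t,a_t)\le\sigma$ for every $i$ and every window of every possible history. The *least allowance* $\sigma^*=\sigma^*(\mathcal M)\in[0,\infty]$ is the infimum of the values $\sigma$ for which such a policy exists.

There are countably many finite histories, so this is the same as requiring (1) with probability one. For integer data, a finite infimum is attained. By Lemma 1 of Golan & Shimkin (2023), feasibility is equivalent to keeping every component of the *burstiness variables*

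$$y_0=0,\qquad y_{t+1}=\big(y_t+e(s_t,a_t)\big)^+ \tag{2}$$

at most $\sigma$.

### 2.2. Relaxed feasibility

An *instance* is a model with nonnegative integer costs and rates, together with a positive integer $\sigma$, all written in binary. Let $b$ be the least positive integer such that these numbers, and the number of state-action pairs, are at most $2^b$.

**Definition 2.** The *$K$-relaxed feasibility problem* is to answer "yes" when $\sigma^*\le\sigma$ and "no" when $\sigma^*>K\sigma$. Either answer is allowed otherwise.

Any algorithm that approximates $\sigma^*$ within a factor $K$ solves this problem. Hardness refers to polynomial-time many-one reductions.

## 3. Min-max programs and convex potentials

### 3.1. The model of a program

Write $u=(x,z)$ for a point of the plane, and $|u|$ for its Euclidean norm. Let $\Delta$ be the triangle with vertices

$$w_1=(-1,-1),\qquad w_2=(5,-1),\qquad w_3=(-1,5).$$

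It contains $[-1,2]^2$ and has diameter less than 9. We specify three constraints by giving each state-action pair an affine function $\ell$ on the plane, its *label*, and setting $e_i=\ell(w_i)$. A policy is then $\sigma$-feasible exactly when every possible window sum of labels is at most $\sigma$ throughout $\Delta$.

A *min-max program* is a finite rooted acyclic graph. Each leaf carries one of the functions $\pm x,\pm z$. Every other node either adds a constant to its single child, or takes the minimum or maximum of two children. Thus each node $s$ computes a function $\varphi_s$, which is 1-Lipschitz in the maximum norm. Let $\varphi$ be the function at the root. By keeping with each node a twin that computes its negative, we may also take negatives and absolute values, at a constant cost in nodes per operation.

The model $\mathcal M_\varphi$ has the nodes as states and starts at the root.

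- At a minimum node, the controller selects a child. The label is 0.
- At a maximum node, each child follows with probability $1/2$. The label is 0.
- At a node that adds $c$, the child follows. The label is $c$.
- At a leaf, the root follows. The label is the function of the leaf.

A *round* is a passage from the root back to the root. Its *outcome* is the sum of its labels, and has the form $\pm x+c$ or $\pm z+c$.

**Lemma 1.** *Fix a point $u$. Suppose the process is at node $s$, and let $\ell$ be the sum of the remaining labels in the round.*

*(i) The controller can ensure that $\ell(u)\le\varphi_s(u)$.*

*(ii) Under any policy, some possible continuation has $\ell(u)\ge\varphi_s(u)$.*

**Proof.** Use induction from the leaves. For (i), select at each minimum node a child with the smaller value at $u$. For (ii), follow at each maximum node a child with the larger value, and at each minimum node any action of positive probability. □

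### 3.2. Bounds on the least allowance

An affine function $g$ *supports* a convex function $F$ at $u$ if $g\le F$ and $g(u)=F(u)$.

**Lemma 2 (From a convex function to a policy).** *Let $F:\mathbb R^2\to\mathbb R$ be convex, with all subgradients at points of $\Delta$ of norm at most $\Lambda$. Let every sum of consecutive labels within a round be at most $\kappa$ on $\Delta$. Suppose that, whenever $g$ supports $F$ at a point of $\Delta$, the controller can play a round so that every possible outcome $\ell$ satisfies $\ell\le F-g$ on $\Delta$. Then $\sigma^*\le18\Lambda+2\kappa$.*

**Proof.** Let $g_0$ support $F$ at any point of $\Delta$. Given $g_n$, play round $n$ as in the hypothesis, with outcome $\ell_n$. Let $u_{n+1}$ minimize $F-g_n-\ell_n$ over $\Delta$; the minimum is nonnegative.

By the optimality condition for convex minimization (Rockafellar, 1970, Theorem 27.4), there is a $g_{n+1}$ supporting $F$ at $u_{n+1}$ such that $g_{n+1}-g_n-\ell_n$ is also minimized over $\Delta$ at $u_{n+1}$. The two minimum values agree, so $\ell_n\le g_{n+1}-g_n$ on $\Delta$. Hence, on $\Delta$,

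$$\ell_n+\dots+\ell_{n'-1}\le g_{n'}-g_n\le F-g_n\le2\Lambda\operatorname{diam}\Delta\le18\Lambda .$$

A window consists of complete rounds and at most two partial ones. □

**Lemma 3 (From a policy to a convex function).** *Let the root compute $\min\{\varphi_1,\varphi_2\}$, where the program of $\varphi_2$ has only the leaves $\pm x$. Let $0<\delta\le1/2$. If a $\sigma$-feasible policy exists, then there is a convex $F:\Delta\to[0,\sigma]$ such that*

$$F(x+2\delta,z)-2F(x,z)+F(x-2\delta,z)\ge\delta \tag{3}$$

*at every $(x,z)\in[0,1]^2$ where $\varphi_1>0$ and $\varphi_2\ge-\delta$.*

**Proof.** Let $\mathcal A$ be the set of total label sums of possible histories that consist of complete rounds. It contains 0, from the empty history. Thus $F=\sup\mathcal A$ is convex on $\Delta$, with values in $[0,\sigma]$.

Fix $u=(x,z)$ as in the statement, and $0<\theta<\varphi_1(u)$. Choose a history whose sum $A\in\mathcal A$ satisfies $A(u)>F(u)-\theta$. The policy cannot next select $\varphi_1$ with positive probability, since Lemma 1(ii) would then give a member of $\mathcal A$ that exceeds $F$ at $u$.

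It therefore selects $\varphi_2$. By Lemma 1(ii), $A+\ell\in\mathcal A$ for some $\ell=\pm x+c$ with $\ell(u)\ge-\delta$. At one of the two points $(x\pm2\delta,z)$ we have $\ell\ge\delta$. Use $F\ge A+\ell$ at that point and $F\ge A$ at the other. This gives

$$F(x+2\delta,z)+F(x-2\delta,z)\ge2A(u)+\delta>2F(u)+\delta-2\theta .$$

Now let $\theta\to0$. □

### 3.3. Programs that recognize a set

Lemma 3 forces horizontal curvature where $\varphi_1>0$. We next show that this set may be prescribed by a circuit. For $h=2^{-N}$, let $\Gamma_h=\{h/2,\,3h/2,\dots,1-h/2\}$. Distances to sets are measured in the maximum norm.

**Lemma 4.** *The function $\operatorname{dist}(x,\Gamma_h)$ has a program of size $O(N)$ with leaves $\pm x$. Further, given a Boolean circuit that decides membership in a set $C\subset\Gamma_h^2$, one can construct in polynomial time a program $\varphi_1$ such that*

$$\varphi_1(u)>0\ \text{ if }\operatorname{dist}(u,C)<\tfrac h4,\qquad \varphi_1(u)\le-\tfrac h8\ \text{ if }\operatorname{dist}(u,C)\ge\tfrac{3h}8 .$$

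**Proof.** Define $t_1(x)=x-\frac12$ and $t_{n+1}(x)=|t_n(x)|-2^{-n-1}$. By induction, $|t_n(x)|$ is the distance from the real number $x$ to the odd multiples of $2^{-n}$ in $(0,1)$. In particular, $|t_{N+1}(x)|=\operatorname{dist}(x,\Gamma_h)$.

For $x\in\Gamma_h$ we have $|t_n(x)|\ge h/2$ for $n\le N$, and $t_{N+1}(x)=0$. Running the recursion backwards recovers $x$ from the signs of $t_1(x),\dots,t_N(x)$. Hence membership of $(x,z)\in\Gamma_h^2$ in $C$ is decided by a polynomial-size circuit in the signs of the $t_n(x)$ and $t_n(z)$.

Push the negations in this circuit to its inputs. Replace the literals "$t_n>0$" and "$t_n<0$" by $t_n$ and $-t_n$, AND by minimum, and OR by maximum. The resulting program $\psi$ is at least $h/2$ on $C$, and at most $-h/2$ on $\Gamma_h^2\setminus C$. Put

$$\varphi_1(u)=\min\Big\{\psi(u),\ \tfrac h4-|t_{N+1}(x)|,\ \tfrac h4-|t_{N+1}(z)|\Big\}.$$

If $\operatorname{dist}(u,C)<h/4$, all three terms are positive.

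Suppose $\operatorname{dist}(u,C)\ge3h/8$. If also $\operatorname{dist}(u,\Gamma_h^2)\ge3h/8$, one of the last two terms is at most $-h/8$. Otherwise $u$ is within $3h/8$ of a point of $\Gamma_h^2\setminus C$, and $\psi(u)\le-h/8$. □

## 4. Hardness analysis: Three constraints

### 4.1. Encoding a game against nature

A *game against nature* (Papadimitriou, 1985) has $r$ stages and an alphabet $\{0,\dots,Q-1\}$, where $Q\ge2$ is a power of two. At stage $i$, a prover announces a message $j_i$, and then nature draws a uniform coin $k_i$. A Boolean circuit determines the payoff $P(j,k)\in\{0,1\}$. Define

$$V_r=P,\qquad V_{i-1}=\max_{j_i}\frac1Q\sum_{k_i}V_i, \tag{4}$$

where $V_i$ is a function of $(j_1,k_1,\dots,j_i,k_i)$. The *value* of the game is $V_0$.

Fix such a game with $Q\ge\max\{64,4r\}$, and a power of two $\varepsilon$ with $1/Q\le\varepsilon\le1/8$. Set

$$B=Q^{r+4},\qquad h=B^{-2r},\qquad\delta=\varepsilon h .$$

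The horizontal coordinate encodes the coins. For real $x$, let

$$k_i(x)=\min\{n,\,2Q-1-n\},\qquad\text{where } n=\lfloor B^ix\rfloor\bmod 2Q .$$

An *$i$-block* is an interval between consecutive multiples of $2QB^{-i}$. Inside an $i$-block, the coins $k_1,\dots,k_{i-1}$ are constant, while $k_i$ runs through $0,\dots,Q-1,Q-1,\dots,0$. All coins are constant between consecutive multiples of $h$.

The vertical coordinate encodes the messages. Let

$$\zeta(j)=\frac h2+\sum_{i=1}^r j_iB^{1-2i}\in\Gamma_h .$$

If $j$ and $j'$ first differ at index $i$, then summing the geometric tail gives

$$\tfrac12B^{1-2i}\le|\zeta(j)-\zeta(j')|\le QB^{1-2i}. \tag{5}$$

The winning plays form the set

$$C=\big\{(x,\zeta(j)):\ x\in\Gamma_h,\ P(j,k(x))=1\big\}.$$

Membership in $C$ is decided by reading digits and evaluating $P$. Let $\varphi_1$ be the program that Lemma 4 gives for $C$, and let

$$\varphi_2=\operatorname{dist}(x,\Gamma_\delta)-\delta,\qquad\varphi=\min\{\varphi_1,\varphi_2\}.$$

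For $x\in[0,1]$ we have $-\delta\le\varphi_2\le-\delta/2$. All constants in the program are multiples of $\delta/2$, and their absolute values along any path sum to at most 2. Since $|x|,|z|\le5$ on $\Delta$, Lemma 2 may be used with $\kappa=7$.

The next two subsections show that the least allowance of $\mathcal M_\varphi$ reflects the value of the game.

### 4.2. Games of small value

**Proposition 5.** *The least allowance $\sigma^*(\mathcal M_\varphi)$ is finite. If $V_0\le\varepsilon$, it is at most $512/h$.*

**Proof.** We have $\varphi\le-\delta/2$ everywhere: use $\varphi_2$ if $x\in[0,1]$, and $\varphi_1$ otherwise. By Lemma 1(i), for any $u$ the controller can ensure an outcome with

$$\ell(v)\le|v-u|-\delta/2\le|v-u|^2/(2\delta)\qquad\text{for all }v.$$

Lemma 2 with $F(u)=|u|^2/(2\delta)$ shows that $\sigma^*$ is finite.

Now assume $V_0\le\varepsilon$. We construct a much flatter function that still has the necessary curvature near $C$.

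*Step 1: one convex function for each message sequence.* Fix $j$. Let $D_i(x)$ be the difference $V_i-\frac1Q\sum_{k_i}V_i$, evaluated at $j$ and $k(x)$. It satisfies $|D_i|\le1$, and depends on $j$ only through $j_1,\dots,j_i$. By (4), $V_i-V_{i-1}\le D_i$. Summing over $i$ gives

$$\varepsilon+\sum_{i=1}^rD_i(x)\ge P(j,k(x))\ge0. \tag{6}$$

Let $\Phi_i(x)=\int_0^x(x-t)D_i(t)\,dt$. On each $i$-block, $D_i$ has mean zero and is symmetric about the midpoint almost everywhere, so its first moment also vanishes. Hence $\Phi_i$ and $\Phi_i'$ vanish at the endpoints of all $i$-blocks, and

$$|\Phi_i'|\le2QB^{-i},\qquad|\Phi_i|\le2Q^2B^{-2i}.$$

Define $f_j(x)=\varepsilon x^2/2+\sum_i\Phi_i(x)$. This function is continuously differentiable. By (6) it is convex, with $f_j''(x)\ge P(j,k(x))$ almost everywhere. For $|x|\le5$ we have $|f_j'(x)|\le5\varepsilon+4Q/B\le6\varepsilon$.

If $j$ and $j'$ first differ at index $i$, the terms $\Phi_1,\dots,\Phi_{i-1}$ cancel in $f_j-f_{j'}$. By (5),

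$$|f_j-f_{j'}|\le8Q^2B^{-2i}\le\frac{16Q^2}{B}\,|\zeta(j)-\zeta(j')|. \tag{7}$$

*Step 2: joining these functions.* Let

$$H(z)=\varepsilon Q^{-r}\sum_\mu|z-\mu|,$$

where $\mu$ ranges over the $Q^r-1$ midpoints between consecutive heights $\zeta(j)$. Let $\lambda_j$ be the affine function that agrees with $H$ near $\zeta(j)$. Its slope is at most $\varepsilon$ in absolute value. Put

$$G(x,z)=\max_j\{f_j(x)+\lambda_j(z)\}.$$

Then $G$ is convex, and its subgradients at points of $\Delta$ have norm at most $7\varepsilon$. We claim that

$$G(x,z)=f_j(x)+\lambda_j(z)\qquad\text{whenever }|z-\zeta(j)|\le h/2. \tag{8}$$

By (5), distinct heights are at least $Bh/2\ge2h$ apart, so $H(z)=\lambda_j(z)$ for such $z$. Let $j'\ne j$ and $\tau=|\zeta(j)-\zeta(j')|$. Consider the midpoint $\mu$ adjacent to $\zeta(j')$ on the side of $\zeta(j)$. It lies between $\zeta(j')$ and $z$, and $|z-\mu|\ge\tau/2-h/2\ge\tau/4$. Its contribution to $H(z)-\lambda_{j'}(z)$ is $2\varepsilon Q^{-r}|z-\mu|$, and all other contributions are nonnegative. Therefore

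$$\lambda_j(z)-\lambda_{j'}(z)\ge\frac{\varepsilon\tau}{2Q^r}\ge\frac{16Q^2}{B}\,\tau,$$

using $\varepsilon\ge1/Q$ and $Q\ge64$. Together with (7), this proves (8).

*Step 3: the policy.* Let $F(u)=G(u)/\delta+2|u|^2/h$. Its subgradients at points of $\Delta$ have norm at most $(7+4\sqrt{26})/h\le28/h$. If $g$ supports $F$ at $u=(x,z)\in\Delta$, then

$$(F-g)(v)=\frac{(G-\bar g)(v)}{\delta}+\frac{2|v-u|^2}{h},$$

where $\bar g$ supports $G$ at $u$. Both terms are nonnegative. We verify the hypothesis of Lemma 2 in two cases.

If $\operatorname{dist}(u,C)\ge3h/8$, the controller selects $\varphi_1$ and ensures $\ell(u)\le-h/8$. Then

$$\ell(v)\le|v-u|-h/8\le2|v-u|^2/h\le(F-g)(v).$$

Otherwise, $u$ is within $3h/8$ of a point of $C$, at some height $\zeta(j)$. Then $x\in[0,1]$, and since $\delta\le h/8$, we have $f_j''\ge1$ on $[x-\delta,x+\delta]$. By (8), $\bar g$ is the tangent plane of $f_j+\lambda_j$ at $u$. Hence, for every $v=(x',z')$,

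$$(G-\bar g)(v)\ge f_j(x')-f_j(x)-f_j'(x)(x'-x)\ge\delta|x'-x|-\delta^2/2 .$$

The controller selects $\varphi_2$ and ensures $\ell(u)\le-\delta/2$. Since $\ell$ depends only on the first coordinate,

$$\ell(v)\le|x'-x|-\delta/2\le(F-g)(v).$$

Lemma 2 now gives $\sigma^*\le504/h+14\le512/h$. □

### 4.3. Games of value one

When the prover can always win, its strategy traces a path through $C$ from left to right. The vertical jumps of this path are small enough that the horizontal curvature along it adds up.

**Proposition 6.** *If $V_0=1$, then $\sigma^*(\mathcal M_\varphi)\ge1/(128\,\varepsilon h)$.*

**Proof.** Take a $\sigma$-feasible policy, and let $F$ be given by Lemma 3. It is convex on $[-1,2]^2$ with values in $[0,\sigma]$. Hence every horizontal or vertical difference quotient of $F$ within $[0,1]^2$ lies in $[-\sigma,\sigma]$.

Since $V_0=1$, there is a strategy $j=J(k)$, with $J_i$ depending only on $k_1,\dots,k_{i-1}$, such that $P(J(k),k)=1$ for all $k$. Call $x\in\Gamma_h$ *good* if each of its first $r$ digits in base $B$ lies in $[B/Q,\,B-B/Q)$. List the good points as $\xi_1<\dots<\xi_n$. Their number satisfies

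$$n=(1-2/Q)^r/h\ge1/(2h).$$

Put $z_\nu=\zeta(J(k(\xi_\nu)))$, so that $(\xi_\nu,z_\nu)\in C$.

Divide the interval $[\xi_\nu-h/4,\xi_\nu+h/4]$ into $1/(4\varepsilon)$ steps of length $2\delta$. Let $\alpha_\nu$ and $\beta_\nu$ be the difference quotients of $F(\cdot,z_\nu)$ over the first and last steps. Inequality (3) holds at each interior division point, so the quotient increases there by at least $1/2$. Thus

$$\beta_\nu-\alpha_\nu\ge\frac12\Big(\frac1{4\varepsilon}-1\Big)\ge\frac1{16\varepsilon}. \tag{9}$$

The gap between intervals $\nu$ and $\nu+1$ has length $L_\nu=\xi_{\nu+1}-\xi_\nu-h/2>0$. By convexity, the difference quotient over this gap is at least $\beta_\nu$ at height $z_\nu$, and at most $\alpha_{\nu+1}$ at height $z_{\nu+1}$. Moving between these heights changes $F$ at each end of the gap by at most $\sigma|z_{\nu+1}-z_\nu|$. Therefore

$$\beta_\nu-\alpha_{\nu+1}\le2\sigma\,\frac{|z_{\nu+1}-z_\nu|}{L_\nu}. \tag{10}$$

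Suppose that the message sequences at $\xi_\nu$ and $\xi_{\nu+1}$ first differ at index $i$. Then one of the first $i-1$ coins differs, so a multiple of $B^{1-i}$ lies between the two points. This occurs for at most $B^{i-1}$ values of $\nu$. Both points are good, so each is at distance at least $B^{1-i}/Q$ from that multiple, and hence $L_\nu\ge B^{1-i}/Q$. Using (5),

$$\sum_{\nu<n}\frac{|z_{\nu+1}-z_\nu|}{L_\nu}\le\sum_{i=2}^rB^{i-1}\cdot QB^{1-2i}\cdot QB^{i-1}\le\frac{rQ^2}{B}\le1. \tag{11}$$

Combining (9)–(11),

$$\frac1{32\,\varepsilon h}\le\sum_{\nu=1}^n(\beta_\nu-\alpha_\nu)=\beta_n-\alpha_1+\sum_{\nu<n}(\beta_\nu-\alpha_{\nu+1})\le4\sigma. \qquad\square$$

### 4.4. The hardness theorem

We use IP = PSPACE in its public-coin form with perfect completeness (Shamir, 1992; Shen, 1992). It states that for every language in PSPACE there is a polynomial-time map from words to games against nature, under which members have value 1 and nonmembers have value at most $1/2$.

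**Theorem 7 (Three constraints).** *For every fixed $0<\eta<1$, the $K$-relaxed feasibility problem with $m=3$ and $K=2^{b^{1-\eta}}$ is PSPACE-hard. This holds even for instances with $\sigma^*<\infty$ and transition probabilities in $\{0,\frac12,1\}$.*

**Proof.** Let $\mathcal L$ be in PSPACE, and consider a word of length $n\ge2$. Apply the quoted theorem to the complement of $\mathcal L$. Play $q\ge\max\{36,4r\}$ copies of the resulting game in parallel, with the product of their payoffs. By backward induction in (4), the values multiply. With $\varepsilon=2^{-q}$, the new game has value at most $\varepsilon$ if the word is in $\mathcal L$, and value 1 otherwise. Its alphabet size $Q\ge2^q$ meets the requirements of Section 4.1.

Construct $\mathcal M_\varphi$ and multiply all labels by $2/\delta$. The excesses become integers of absolute value at most $10/\delta$. Take

$$\rho_i=10/\delta,\qquad d_i=e_i+\rho_i,\qquad\sigma=1024/(h\delta).$$

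By Propositions 5 and 6, $\sigma^*$ is finite, and

$$\sigma^*\le\sigma\ \text{ for words in }\mathcal L,\qquad\sigma^*\ge2^{q-16}\sigma\ \text{ for all other words.} \tag{12}$$

The construction takes time polynomial in $n$ and $q$. Since $\log_2(1/h)=2r(r+4)\log_2Q$, and $\log_2Q$ is linear in $q$, we have $b\le n^cq$ for a constant $c$ that depends only on $\mathcal L$. Choose $q$, polynomial in $n$, so that also $q^\eta\ge12n^c$. Then

$$(6b)^{1-\eta}\le6n^cq^{1-\eta}\le q/2\le q-18. \tag{13}$$

In particular, $2^{q-16}>K$. □

The factor cannot be made much larger, as the following consequence of known results shows.

**Proposition 8 (Limit of the gap).** *There is an absolute constant $c$ such that the $2^{cb}$-relaxed feasibility problem with $m=3$ is in coNP. It is therefore not PSPACE-hard unless NP = PSPACE.*

**Proof.** Form the game graph whose vertices are the states and the state-action pairs. The controller moves from $s$ to $(s,a)$ with weight $-e(s,a)$, and an opponent chooses any successor of positive probability, with weight 0. The *unknown initial credit problem* asks whether the controller can keep all partial sums of the weights above some fixed vector. It is in coNP (Velner et al., 2015), and its answer is "yes" if $\sigma^*\le\sigma$.

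Suppose its answer is "yes". Add loops that allow the controller to decrease any coordinate by one. By Proposition 2.4 and Lemma 3.1 of Jurdziński et al. (2015, arXiv version), the controller can then keep every partial sum within $R=(4|V|\,\|E\|)^{2(m+2)^3}$ of zero in each coordinate. Here $|V|\le2^{b+1}$ is the number of vertices and $\|E\|\le2^b$ bounds the weights. Skipping the loops gives a $2R$-feasible policy. Hence $\sigma^*\le2R\le2^{cb}\sigma$ for a suitable $c$, and "yes" is a permitted answer to the relaxed problem. □

## 5. Hardness analysis: Many constraints

We now keep all numbers small and let $m$ grow.

### 5.1. Splitting a constraint into digits

Fix a group of $l$ coordinates and an integer $w$. To *post* $w$ on this group, the controller chooses $c_0,\dots,c_{l-1}\in\{-1,0,1\}$ in $l$ successive steps, and $c_n$ is charged to coordinate $n$.

A model with $O(l)$ states can compare $\sum_nc_n2^n$ with $w$. It stores $\omega_0=w$ and $\omega_{n+1}=\lceil(\omega_n-c_n)/2\rceil$, together with one bit recording whether all divisions were exact. Indeed,

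$$\omega_n=\Big\lceil2^{-n}\Big(w-\sum_{i<n}c_i2^i\Big)\Big\rceil$$

takes at most three values for each $n$. The sum is at least $w$ exactly when $\omega_l\le0$. It equals $w$ exactly when $\omega_l=0$ and all divisions were exact.

Either condition can be enforced by sending violations to an absorbing state with excess 1. No feasible policy reaches that state, whatever the allowance.

**Lemma 9.** *Given a model $\mathcal M$ with $m$ constraints and integer excesses, and $l\ge1$, one can construct in time polynomial in $l$ and the size of $\mathcal M$ a model $\mathcal M'$ with $ml$ constraints and excesses in $\{-1,0,1\}$, such that:*

*(i) if $\sigma^*(\mathcal M)\le2^l-1$, then $\sigma^*(\mathcal M')\le1$;*

*(ii) $\sigma^*(\mathcal M)\le2^l\sigma^*(\mathcal M')$.*

**Proof.** Replace each constraint by a group of $l$ constraints. After action $a$ is chosen in state $s$, the controller posts $e_i(s,a)$ on group $i$, for each $i$, subject to $\sum_nc_n2^n\ge e_i(s,a)$. The original transition then takes place. The posted charges are the only excesses outside the absorbing state.

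For (i), follow a $(2^l-1)$-feasible policy of $\mathcal M$, and let $c_n$ be the change in the $n$th binary digit of the corresponding burstiness variable. By (2), the posting condition holds. Every window sum in $\mathcal M'$ is a difference of two binary digits.

For (ii), take a $\sigma'$-feasible policy of $\mathcal M'$. It can be made deterministic by retaining one action of positive probability after each history. Simulating it in $\mathcal M$ gives window sums of at most $\sum_{n<l}2^n\sigma'$. □

### 5.2. Unit rates and unit allowance

Part (ii) of the next theorem uses a separate argument, based on *countdown games*. Such a game has a finite directed graph with positive integer edge weights, a starting vertex and a positive integer counter, with numbers in binary. In each move, player 1 names the weight of an outgoing edge, which must not exceed the counter. Player 2 chooses an outgoing edge of that weight, and the weight is subtracted from the counter. Player 1 wins if the counter reaches zero, and loses if no move is available before then. Deciding the winner is EXPTIME-complete (Jurdziński, Laroussinie, & Sproston, 2008). We amplify the gap with a Hadamard matrix, a device familiar from discrepancy theory (see Charikar, Newman, & Nikolov, 2011).

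**Theorem 10 (Many constraints).** *Consider instances with costs in $\{0,1,2\}$, all rates equal to 1, $\sigma=1$, and $m$ part of the input. The $K$-relaxed feasibility problem is*

*(i) PSPACE-hard for $K=2^{m^{1-\eta}}$, for every fixed $0<\eta<1$;*

*(ii) EXPTIME-hard for $K=m^{1/2-\eta}$, for every fixed $0<\eta<1/2$, and hence not solvable in polynomial time.*

**Proof.** Excesses in $\{-1,0,1\}$ correspond to the stated costs and rates.

(i) Apply Lemma 9 to the instance of Theorem 7, whose allowance $\sigma$ is a power of two, with $2^l=2\sigma$. The new model has $m=3l\le6b$ constraints. By (12), its least allowance is at most 1 for words in $\mathcal L$, and at least $2^{q-17}$ otherwise. By (13), $2^{q-17}>2^{m^{1-\eta}}$.

(ii) Take a countdown game with initial counter $N$. Let $l$ be the least power of two with $2^l>N$, and let $n$ be the least power of two with $n^\eta\ge12l^2$.

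The model plays $n$ copies of the game in sequence, each with its own group of $l$ coordinates. In each copy the controller first posts $N$, with equality enforced. It may then repeatedly name the weight $w$ of an outgoing edge and post $-w$, again with equality, after which an outgoing edge of that weight is drawn uniformly. The controller may end the copy between any two moves, and the model does not check the counter. After the last copy, the process enters an absorbing state with zero excess.

Let $v_t\in\mathbb Z^{nl}$ be the vector of total charges before time $t$. Let $W$ be the Sylvester–Hadamard matrix of order $nl$, which has entries $\pm1$ and satisfies $W^{\mathsf T}W=nl\,I$. We use $2nl$ constraints, with excess vectors $\pm W(v_{t+1}-v_t)$. At most one coordinate of $v_t$ changes in a step, so these excesses lie in $\{-1,0,1\}$.

Suppose player 1 wins. The controller follows a winning strategy, keeps the current group equal to the binary digits of the counter, and ends each copy at zero. Then $\|v_t\|_1\le l$ at all times, so $\sigma^*\le2l$.

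Suppose player 2 wins, and take any $\sigma'$-feasible policy. Along every possible history,

$$\|v_t\|_2=\|Wv_t\|_2/\sqrt{nl}\le\|Wv_t\|_\infty\le\sigma'.$$

In each copy, let the random edges follow player 2's winning strategy, and be arbitrary once the counter is negative. The counter is then never zero. The controller must eventually end the copy, since otherwise the counter, and hence $v_t$, would be unbounded. It does so with a nonzero integer vector in that group. After all $n$ copies we have $\|v_t\|_2\ge\sqrt n$, so $\sigma^*\ge\sqrt n$.

Finally, apply Lemma 9 with $\log_2(4l)$ digits. The resulting model has $m\le6nl^2$ constraints. Its least allowance is at most 1 if player 1 wins. Otherwise it is at least

$$\frac{\sqrt n}{4l}\ge3l\,n^{1/2-\eta}>m^{1/2-\eta}.$$

The last assertion follows from P ≠ EXPTIME. □

## 6. Constrained optimization

Add a reward function and any discount factor. Let $J^*(\sigma)$ be the supremum of the expected discounted reward over $\sigma$-feasible policies. A sub-optimal procedure might aim only to match $J^*(\sigma)$ approximately, while using the allowance $K\sigma$.

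**Corollary 11.** *Let $m=3$ and $K=2^{b^{1-\eta}}$, with $0<\eta<1$ fixed. It is PSPACE-hard to compute a number in the interval $[J^*(\sigma)-\frac13,\ J^*(K\sigma)+\frac13]$. This holds even when the total reward lies in $\{0,1\}$ and a $0$-feasible stationary policy is given.*

**Proof.** Add to the instance of Theorem 7 a new initial state with two actions of zero excess. One earns reward 1 and enters the original model. The other leads to an absorbing state with zero excess, and so defines a $0$-feasible policy. All other rewards are zero. This raises $b$ by at most one. By (12) and (13), $J^*(\sigma)=1$ for words in $\mathcal L$, and $J^*(K\sigma)=0$ otherwise. □

## 7. An illustrative example

Take $r=2$, a power of two $Q\ge64$, and $\varepsilon=1/Q$. Compare the payoffs

$$P=\mathbf 1\{j_1=k_1\},\qquad P'=\mathbf 1\{j_2=k_1\}.$$

Under $P$ the prover must predict the first coin, and the value is $1/Q$. Under $P'$ it need only repeat that coin, and the value is 1.

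The two sets $C$ have the same number of points on every horizontal line, and also on every vertical line. Nevertheless, the least allowance is at most $512/h$ for $P$, and at least $Q/(128h)$ for $P'$. The ratio grows at least linearly in $Q$, although both models have size polynomial in $\log Q$.

The difference lies in the vertical jumps. Following $C$ from left to right requires a jump about once per horizontal distance $B^{-1}$. For $P$ these jumps have order $B^{-1}$, which lets a convex function give back, between heights, the horizontal slope it has gained. For $P'$ they have order $B^{-3}$, and inequality (10) forces the gains to accumulate.

## 8. Conclusion

The augmented model of Golan & Shimkin (2023) decides feasibility for integer data in exponential time. Unless P = PSPACE, no polynomial-time procedure can replace it for general models, even with three constraints and an almost exponential enlargement of the allowance. For a variable number of constraints and an enlargement by $m^{1/2-\eta}$, the same conclusion holds unconditionally.

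These bounds rely on an infinite horizon and on rates that are held fixed. They do not apply to models in which every state has an action of nonpositive excess, since then $\sigma^*=0$. We do not know whether Theorem 7 holds with two constraints, or whether the relaxed problem in that theorem belongs to PSPACE.
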